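# Universal Caching with Ghost Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal caching policy should match every finite-state policy on every request sequence. We study this goal when each download is charged and the library is unbounded. The resource we measure is the number $G$ of *ghost entries*, which are names of files that the policy remembers without caching them. For a cache of size $C$, let $\xi=C^2\ln G/G$. For $C\ln^4C\le G\le C^3$, we show that the best competitive ratio against finite-state replacement policies is $1+\Theta(\sqrt\xi)$ when $\xi\le1$, and $(1+o(1))\ln\xi$ as $\xi\to\infty$. The upper bounds have a polynomial additive term. The lower bounds allow an additive term exponential in $C$, and unlimited computation. Thus the ratio tends to one exactly when $G\gg C^2\ln C$. With a ghost list of linear size, finite-state policies are asymptotically as hard to compete with as the clairvoyant optimum. The upper bound rests on a new way to combine $M$ paging algorithms. At ratio $\rho$, it lowers the classical additive cost $C\ln M$ to about $Ce^{-\rho}\ln M$, which is optimal up to a factor $O(\rho)$.

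## I. Introduction and Related Work

Consider an infinite library of unit-size files and a cache with $C$ lines, initially empty. An arbitrary request sequence $x_1,\dots,x_T$ is fixed in advance and revealed one request per round. If $x_t$ is cached, the round is a *hit* and costs nothing. Otherwise it is a *miss*, and the policy pays one unit to download $x_t$ into a line of its choice. Our benchmark is the standard automaton model of a replacement rule [5].

**Definition 1 (Finite-State Replacement policy, FSR).** An FSR has a finite state set $\mathcal S$, an initial state, a transition function $g:\mathcal S\times([C]\cup\{\text{miss}\})\to\mathcal S$, and an eviction function $f:\mathcal S\to[C]$. On a hit in line $i$, it moves from state $s$ to $g(s,i)$. On a miss, it writes the file into line $f(s)$ and moves to $g(s,\text{miss})$.

LRU and FIFO are FSRs (Appendix F). An online policy competing with this class may remember more.

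**Definition 2 (Policy with $G$ ghost entries).** Besides its cache, the policy has $G$ slots, each holding one file name. In each round it learns which of its lines and slots hold the name of $x_t$, and nothing else about $x_t$. It may copy the requested name or a stored name into a slot, erase slots, and test stored names for equality. Its ordinary memory, running time and randomness are unlimited.

A policy is *$(\rho,b)$-competitive* against an FSR $\mathcal M$ if, on every request sequence,
$$\mathbb E[\text{misses of the policy}]\le\rho\cdot(\text{misses of }\mathcal M)+b. \tag{1}$$
We determine the best ratio $\rho$ as a function of $G$. Throughout, $C$ exceeds an absolute constant, all implied constants are absolute, $H_q=\sum_{j\le q}1/j$, and
$$\xi=\frac{C^2\ln G}{G}.$$
Theorems 3 and 4 give the following picture.

| Ghost entries $G$ | Best ratio against FSRs |
|---|---|
| at most $C\,\mathrm{polylog}\,C$ | at least $(1-o(1))\ln C$ |
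| $C^{1+\gamma}$ with $0<\gamma<1$ | $(1-\gamma+o(1))\ln C$ |
| between $C^2\ln C$ and $C^3$ | $1+\Theta\big(C\sqrt{\ln C/G}\big)$ |

Our starting point is the work of Joshi and Sinha [1], which builds on Feder, Merhav and Gutman [2] and on Krishnan and Vitter [3]. They show that a window of recent requests can stand in for the state of any finite-state prefetcher, and they derive a universal policy from this. Their model has free downloads, and they leave download costs open. It also has a finite library of $N$ files, over which they model LRU and FIFO with about $N^C$ states. Merhav et al. [4] treat finite-state benchmarks under losses with memory, again over a finite alphabet. We ask how much of the past must be kept when downloads are charged and $N$ is infinite.

Ghost entries are how adaptive caches keep the past in practice. ARC [6] and LeCaR [7] use $O(C)$ of them. Expert-based caches keep a virtual cache for each of $M$ policies, which takes $MC$ entries [8]. In competitive analysis they are called bookmarks [9]. Against the offline optimum the best ratio is $H_C$ [10], [11], and $O(C)$ bookmarks attain it [12]. So a superlinear ghost list is useless against that benchmark. Against FSRs, the leading term of the ratio improves only beyond this range.

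When all the benchmark policies can be simulated, Blum and Burch [13] combine $M$ of them with ratio $1+\theta$ and additive term $O(C\ln M/\theta)$. Related guarantees for several predictors appear in [14], [15]. We know of no earlier bound in which the coefficient of $\ln M$ falls exponentially with the ratio. Feige, Koren and Tennenholtz [16] study a learner that loses track of a benchmark's state. There the cause is bandit feedback, and here it is forgotten names.

## II. Characterization of Finite-State Replacement Policies

We first measure how much information about an FSR is lost when old names are forgotten.

Cut the requests greedily into maximal *windows* with at most $G$ distinct files each. The *rank* of a file in a window is its position in the order of first appearance there. The *alias* of a request is the pair (window number, rank). A policy with $G$ ghost entries can compute aliases online by storing the names seen in the current window.

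Such a policy can run any paging algorithm on the alias sequence and miss no more often than that algorithm does. To do so, it keeps every file whose current alias is in the simulated cache. A real miss is then also a simulated miss. After the simulated update, at most $C-1$ other files must be kept, so a line is available.

**Definition 3 (Schedules and experts).** A *schedule of size $k$* for a request sequence is a sequence of sets with $E_0=\emptyset$, $x_t\in E_t\subseteq E_{t-1}\cup\{x_t\}$ and $|E_t|\le k$. It *loads* in round $t$ if $x_t\notin E_{t-1}$, and its cost is its number of loads. An *expert* is a deterministic online rule that produces a schedule of size $C$.

**Theorem 1.** *Let $G\ge2C$. There is a probability distribution on experts for the alias sequence with the following property. If an FSR with $S$ states misses $L$ times on the original sequence, then the experts of cost at most $(1+2C/G)L$ have probability at least $e^{-K}$, where*
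$$K=O(SC\ln(2S))+3\xi L/C. \tag{2}$$

The proof is in Appendix A. The theorem says that forgetting costs $O(\xi/C)$ nats per miss of the benchmark. We next find how many misses one nat is worth.

## III. An Online Paging Policy that is Competitive against Many Experts

### A. Prediction with expert advice and paging

Let $\pi$ be a distribution on experts, and suppose that the experts of cost at most $L$ have probability at least $e^{-K}$. Fix $0<\epsilon\le1/2$. Let $\pi_t$ be $\pi$ reweighted by a factor $1-\epsilon$ for each load in the first $t$ rounds.

We use the shrinking dartboard rule [17]. Draw an expert from $\pi$. Whenever the current expert loads in a round $t$, replace it after that round, with probability $\epsilon$, by a fresh draw from $\pi_t$.

By induction, the expert used in round $t$ has law $\pi_{t-1}$. Let $p_t$ be the probability that it loads. The total weight gives $\prod_t(1-\epsilon p_t)\ge e^{-K}(1-\epsilon)^L$. Since $-\ln(1-\epsilon)\le\epsilon+\epsilon^2$,
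$$\Lambda:=\sum_tp_t\le(1+\epsilon)L+K/\epsilon,\qquad \mathbb E[\text{redraws}]=\epsilon\Lambda. \tag{3}$$
A redraw can cost $C$ downloads. This is the source of the term $C\ln M$ in [13].

### B. Simulating a larger cache

To make redraws cheaper, we simulate a slightly larger cache, which we call the *anchor*. The expert is consulted only to decide which few of the anchor's files to leave out.

**Proposition 1.** *Let $d$ be an integer with $\ln^2C\le d\le C$. There is a randomized online schedule $(A_t)$ of size $C+4d$ whose expected cost is at most*
$$\big(\ln(C/d)+O(1)\big)L+O(C)$$
*whenever some schedule of size $C$ has cost at most $L$.*

Young [18] proved a bound of this kind with leading constant two. We need the constant one, and prove it in Appendix B using the exponential aging of Bansal, Buchbinder and Naor [19].

> **Algorithm 1: Paging with an anchor.** In round $t$:
> 1. Update the anchor $A_t$ and the set $E_t$ of the current expert.
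> 2. On a miss, use an empty line or evict a file outside $A_t$ if possible. Otherwise evict a file outside $E_t$.
> 3. Apply the shrinking dartboard rule with $\epsilon=1/(4d)$.

**Theorem 2.** *Suppose that the experts of cost at most $L$ have probability at least $e^{-K}$. The following policies need not know $L$ or $K$.*

*(a) For $0<\theta\le1$, there is a policy with at most $(1+3\theta)L+2CK/\theta$ expected misses.*

*(b) For integer $d\in[\ln^2C,C]$, the expected number of misses of Algorithm 1 is at most*
$$\big(\ln(C/d)+O(1)\big)L+8dK+O(C).$$

*(c) Conversely, let $1\le\rho\le\ln C-4$. Suppose that any $M$ experts can be combined with at most $\rho L+a\ln M+b$ expected misses, where $L$ is the cost of the best of them and $a,b$ do not depend on the experts or on $M$. Then $a=\Omega(Ce^{-\rho}/\rho)$.*

Part (a) is the bound of Blum and Burch [13]. Part (b) attains $a=O(Ce^{-\rho})$ for every $\rho$ between an absolute constant and $\ln C-2\ln\ln C$. The proofs are in Appendices C and D.

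## IV. A Universal Caching Policy and its Optimality

The universal policy applies Theorem 2 to the alias sequence, with the distribution of Theorem 1.

**Theorem 3.** *Let $C\ln^4C\le G\le C^3$. There is a single policy with $G$ ghost entries that, for every $S$, is $(\rho,b)$-competitive against every FSR with $S$ states, where*
$$\rho=\begin{cases}1+O(\sqrt\xi),&\xi\le1,\\ \ln\xi+O(1),&\xi>1,\end{cases}\qquad b=O\big(\sqrt G\,SC\ln(2S)\big).$$

*Proof.* Let the FSR miss $L$ times, and let $K_0$ be the first term of (2).

If $\xi\le1$, use Theorem 2(a) with $\theta=\sqrt\xi$. The bound is
$$(1+3\sqrt\xi)(1+2C/G)L+6\sqrt\xi\,L+2CK_0/\sqrt\xi.$$
The claim follows from $C/G\le\xi$ and $C/\sqrt\xi\le\sqrt G$.

If $\xi>1$, use Theorem 2(b) with $d=\lceil C/\xi\rceil$. This is allowed because $C/\xi=G/(C\ln G)\ge\ln^2C$. The bound is
$$(\ln\xi+O(1))(1+2C/G)L+48L+16CK_0/\xi+O(C).$$
The claim follows from $(C/G)\ln\xi=O(1)$ and $C/\xi\le\sqrt G$. ∎

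Our main result is that no policy does substantially better, even if it is told the benchmark's transition and eviction functions.

**Theorem 4.** *Let $C\le G\le C^3$. There are $C^4$ FSRs, each with $C^{O(1)}$ states and differing only in the initial state, such that the following holds. If a policy with $G$ ghost entries is $(\rho,e^{C/2000})$-competitive against all of them, then*
$$\rho\ge1+\Omega\big(\min\{1,\sqrt\xi\}\big),$$
*and, when $\xi\ge3$,*
$$\rho\ge\ln\xi-2\ln\ln\xi-O(1).$$

The proof is in Appendix E. The benchmark hides about $C\ln C$ bits in the arrangement of files among its lines. It uses half of them as advice about future requests. With the other half it selects new files from a stream too long for the ghost list, and their arrangement becomes the next secret. This renewal follows the idea of bounded-storage cryptography [20], [21].

**Example 1.** If $G=O(C)$, Theorem 4 gives $\rho\ge\ln C-O(\ln\ln C)$. To leading order, this equals the optimal ratio $H_C$ against a benchmark that knows the future.

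**Example 2.** Let $40\le M\le C$. With $MC$ ghost entries, a policy can simulate any $M$ given FSRs and approach ratio one by Theorem 2(a). With $\lfloor MC/40\rfloor$ entries and additive term $e^{C/2000}$, some $M$ FSRs force
$$\rho\ge\tfrac13\ln\frac{C\ln C}{M}-O(1), \tag{4}$$
as shown in Appendix E. So keeping one virtual cache per policy is optimal up to a constant factor in this range.

## V. Conclusion

With charged downloads and an unbounded library, universal caching is possible, and the threshold is at order $C^2\ln C$ ghost entries. Below it, each factor of $e$ saved in ghost entries adds about one to the ratio.

Our universal policy is economical only in the names it stores. It weighs exponentially many experts and is not computationally efficient. The lower bound does not cover hashed names or arbitrarily large additive terms. These questions remain open, as does the $\ln\ln\xi$ gap between Theorems 3 and 4.

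## References

[1] A. Joshi and A. Sinha, "Universal caching," arXiv:2205.04860, 2022.

[2] M. Feder, N. Merhav and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, 1992.

[3] P. Krishnan and J. S. Vitter, "Optimal prediction for prefetching in the worst case," *SIAM J. Comput.*, 1998.

[4] N. Merhav, E. Ordentlich, G. Seroussi and M. J. Weinberger, "On sequential strategies for loss functions with memory," *IEEE Trans. Inf. Theory*, 2002.

[5] P. Vila, P. Ganty, M. Guarnieri and B. Köpf, "CacheQuery: Learning replacement policies from hardware caches," *PLDI*, 2020.

[6] N. Megiddo and D. S. Modha, "ARC: A self-tuning, low overhead replacement cache," *FAST*, 2003.

[7] G. Vietri et al., "Driving cache replacement with ML-based LeCaR," *HotStorage*, 2018.

[8] R. B. Gramacy, M. K. Warmuth, S. A. Brandt and I. Ari, "Adaptive caching by refetching," *NIPS*, 2002.

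[9] W. Bein, R. Fleischer and L. L. Larmore, "Limited bookmark randomized online algorithms for the paging problem," *Inf. Process. Lett.*, 2000.

[10] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, 1991.

[11] L. A. McGeoch and D. D. Sleator, "A strongly competitive randomized paging algorithm," *Algorithmica*, 1991.

[12] W. Bein, L. L. Larmore, J. Noga and R. Reischuk, "Knowledge state algorithms," *Algorithmica*, 2011.

[13] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[14] M. Eliáš, H. Kaplan, Y. Mansour and S. Moran, "Learning-augmented algorithms with explicit predictors," *NeurIPS*, 2024.

[15] Y. Emek, S. Kutten and Y. Shi, "Online paging with a vanishing regret," arXiv:2011.09439, 2020.

[16] U. Feige, T. Koren and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, 2017.

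[17] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[18] N. E. Young, "On-line caching as cache size varies," *SODA*, 1991.

[19] N. Bansal, N. Buchbinder and J. Naor, "A primal-dual randomized algorithm for weighted paging," *J. ACM*, 2012.

[20] U. Maurer, "Conditionally-perfect secrecy and a provably-secure randomized cipher," *J. Cryptology*, 1992.

[21] S. Vadhan, "Constructing locally computable extractors and cryptosystems in the bounded-storage model," *J. Cryptology*, 2004.

[22] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

## Appendix: Proofs

### A. Proof of Theorem 1

An expert consists of an FSR and, for each window after the first, a *hint* in $\{0,\dots,G\}^C$. It keeps a tag for every line. The tags start at zero and are overwritten by the hint when a window begins.

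Consider a request of rank $r$. If some line has tag $r$, the expert reports to the FSR a hit in the first such line. Otherwise it reports a miss and gives tag $r$ to the line that the FSR chooses. The set $E_t$ consists of the aliases already seen in the current window whose ranks are tags. These sets form a schedule of size $C$.

Call a hint *correct* if it gives, for every line, the rank in the new window of the file that the FSR really holds there. The value is zero if the line is empty or its file does not appear in that window. With correct hints, the expert reproduces the true run of the FSR. Its loads are the FSR's misses, plus at most $C$ further loads in each window after the first.

Let there be $W+1$ windows. Each of the first $W$ contains $G$ distinct files and so forces at least $G-C$ misses. Hence $W\le2L/G$, and correct hints give cost at most $(1+2C/G)L$.

To draw an expert, choose $S$ with probability $2^{-S}$. Choose uniformly among the $S^{S(C+1)+1}C^S$ FSRs on $S$ states, and choose all hints independently and uniformly. The given FSR with $W$ correct hints has probability at least $e^{-K}$, because
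$$WC\ln(G+1)\le\frac{3LC\ln G}{G}=\frac{3\xi L}{C}.\qquad∎$$

### B. Proof of Proposition 1

Put $\delta=d/C$, $s=1/\ln C$ and $\tau=\ln(1+1/\delta)$. Define
$$F(a)=\min\{1,\delta(e^a-1)\},\qquad \psi=(1-F)(1+sF).$$
The function $\psi$ decreases from $1$ at $a=0$ to $0$ at $a=\tau$.

Each file $p$ seen so far has an *age* $a_p$ and a *lifetime*. Round $t$ has three steps.

1. Reset the age of $x_t$ to zero, and draw its lifetime afresh with distribution function $F$.
2. Let $B_t$ be the set of files whose age is below their lifetime.
3. Increase all ages at unit speed for as long as $\Psi:=\sum_p\psi(a_p)$ exceeds $C+d$.

The ages are deterministic. We bound the cost of $(B_t)$, then its size, and then enforce the size limit.

*Cost.* Split each file's history into intervals from one request to the next, or to the end. Let $y_I$ be the age reached in interval $I$, and let $Y$ be the total advance of the ages.

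A repeated request that ends $I$ is a load with probability at most $F(y_I)$. The number of first requests equals the number of final intervals, and over these intervals $\sum(1-F(y_I))\le\Psi\le2C$. So the expected cost is at most $\sum_IF(y_I)+2C$.

Let $\lambda=1/(1-s)$. For $a<\tau$ we have $F'=F+\delta$ and $\lambda\psi\le\lambda-F$. Both $F'$ and $\psi$ vanish beyond $\tau$. Therefore
$$F(y)+\lambda\int_0^y\psi\le\lambda(1+\delta)\min\{y,\tau\}. \tag{5}$$

Sum (5) over all intervals. Since $\Psi\ge C+d$ whenever ages advance, the integrals add up to at least $(1+\delta)CY$. The intervals throughout which the comparison schedule keeps the file have total length at most $CY$. In every other interval it drops the file, which happens at most $L$ times. Thus $\sum_I\min\{y_I,\tau\}\le CY+\tau L$. The terms in $Y$ cancel, leaving
$$\sum_IF(y_I)\le\lambda(1+\delta)\tau L\le\big(\ln(C/d)+O(1)\big)L.$$

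*Size.* The size $|B_t|$ is a sum of independent indicators. Its mean $\mu$ and variance $V$ satisfy $\mu+sV=\Psi\le C+d+1$ at step 2. From $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{s|B_t|}\le e^{s\Psi}$. With $C'=C+4d$, this gives
$$\mathbb P(|B_t|>C')\le e^{-s(3d-1)}\le C^{-2}.$$
This event is independent of whether $B$ loads in round $t$, which depends only on the previous lifetime of $x_t$.

*Enforcing the limit.* Let $A_t=(A_{t-1}\cup\{x_t\})\cap B_t$, unless this set has more than $C'$ elements. In that case *flush*, by setting $A_t=\{x_t\}$. The cost of $A$ exceeds that of $B$ by at most $C'$ per flush.

Cut the rounds greedily into maximal segments with at most $C'$ distinct files. There are at most $L+1$ segments, since $C'>C$. Each contains at most one flush, because a second flush needs $C'+1$ distinct files.

The size of $B$ grows only by loads. So a flush in a segment implies that $|B_u|>C'$ at the segment's first round $u$, or at some round $u$ of the segment in which $B$ loads. Hence
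$$\mathbb E[\text{flushes}]\le C^{-2}\big(L+1+\mathbb E[\text{cost of }B]\big).$$
As $C'\le5C$, flushes add $O(L+1)$ to the expected cost. ∎

### C. Proof of Theorem 2(a) and (b)

Let $Q_t$ be the real cache after round $t$. Treat empty lines as holding dummy files that belong to no $A_t$ or $E_t$. On a miss there is always a cached file outside $E_t$, because $|E_t|\le C$ and $x_t\in E_t\setminus Q_{t-1}$.

For (b), we first show that $|A_t\setminus Q_t|\le4d$ for all $t$. After a hit, or an eviction outside $A_t$, we have $A_t\setminus Q_t\subseteq A_{t-1}\setminus Q_{t-1}$. After any other eviction, $Q_t\subseteq A_t$, and the bound follows from $|A_t|\le C+4d$.

Let $\Phi=|(A\cap E)\setminus Q|$, where $E$ is the current expert's set. It starts at zero and behaves as follows.

- Serving a request never increases $\Phi$. Only $x_t$ can enter $A\cap E$, and the evicted file lies outside $A_t\cap E_t$.
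- Each miss is a load of the anchor, a load of the current expert, or decreases $\Phi$ by at least one.
- A redraw increases $\Phi$ by at most $|A\setminus Q|\le4d$.

By (3), the expected number of misses is at most $\mathbb E[\text{cost of }A]+(1+4d\epsilon)\Lambda$. Proposition 1 and $\epsilon=1/(4d)$ give (b).

For (a), omit the anchor, always evict outside $E_t$, and use $\Phi=|E\setminus Q|\le C$. The same argument gives the bound $(1+C\epsilon)\Lambda$. Take $\epsilon=\theta/C$. ∎

### D. Two request games and the proof of Theorem 2(c)

Fix $2\le q\le C/4$ and $m=\lfloor C/(4q)\rfloor$. An *advised player* reserves $q$ *shelves* of $m$ lines each, numbered $0,\dots,q-1$. Its other $C-qm$ lines hold *base files*. A *group* is a set of $m$ files.

To *pin* a set $U$ of non-base files is to make $m$ passes of requests through $U$ and the base files. If a policy has no miss in some pass, it holds all these files at that moment. Therefore:

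> (P) During a pinning, a policy either misses $m$ times or ends with at most $qm-|U|$ cached files that are neither base files nor in $U$.

**Game I** adapts the classical lower bound of [10] to groups. There are $q+1$ groups, one on each shelf and one absent. A play with advice $v\in\{0,\dots,q-1\}$ first requests the absent group, which the advised player writes onto shelf $v$. The groups on the other $q-1$ shelves are then requested in uniformly random order. Before each of them, the union of the groups already requested in this play is pinned.

**Game II** has $q=2$ and an odd parameter $\ell$. A play with advice $v\in\{0,1\}$ draws $z\in\{0,1\}^\ell$ uniformly among the strings whose minority bit is $v$. For $i=1,\dots,\ell$ it does the following.

1. Request fresh groups $U_0$ and $U_1$, which the advised player puts on shelves 0 and 1.
2. Request a third fresh group, which it puts on shelf $v$, and pin that group.
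3. Request $U_{z_i}$. The advised player writes any misses into a shelf line.

**Proposition 2.** *If $v$ is uniform and independent of the past, the expected misses in one play satisfy:*

| | Advised player | Any online policy |
|---|---|---|
| Game I | $m$ | at least $m(H_q-1)$ |
| Game II | at most $m(7\ell/2-\sqrt\ell/4)$ | at least $7m\ell/2$ |

*The bounds persist if requests for base files, chosen independently of the play's randomness, are inserted anywhere. The advised player's bounds hold for each fixed $v$.*

*Proof.* In Game I, the advised player misses only on the absent group. When $j\ge2$ groups remain unrequested, the next group is uniform among them. By (P), a policy either pays $m$ in the pinning or lacks at least $m$ of these $jm$ files. In both cases its expected cost is at least $m/j$. Sum over $j=2,\dots,q$.

In Game II, the advised player pays $3m$ for each $i$, plus $m$ if $z_i=v$. The expected minority count is $\ell/2-\mathbb E|X|/2$, where $X$ is a sum of $\ell$ independent uniform signs. By Hölder's inequality,
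$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{\ell/3}.$$

For an online policy, $z$ is a uniform string. It pays $3m$ for the fresh groups. By (P), it then either pays $m$ in the pinning or holds at most $m$ files of $U_0\cup U_1$. This costs at least $m/2$ more in expectation.

Inserted requests for base files bring no other file into the cache, so they affect none of these steps. ∎

To prove Theorem 2(c), take $q=\lceil e^{\rho+2}\rceil\le C/4$, so that $H_q-1\ge\rho+1$. Fill the cache and run $J$ plays of Game I with independent uniform advice. Take one expert for each of the $M=q^J$ advice sequences. The best of them has cost at most $Jm+C$. Therefore
$$Jm(\rho+1)\le\rho(Jm+C)+aJ\ln q+b.$$
Letting $J\to\infty$ gives $a\ge m/\ln q=\Omega(Ce^{-\rho}/\rho)$. ∎

### E. Proof of Theorem 4

We construct $M$ FSRs, where $M=C^4$ for the theorem and $M\le C$ for Example 2. We also construct a joint distribution of one of these FSRs and a request sequence. It does not depend on the policy. One of the two games will be chosen at the end, with $q$ a power of two.

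Put
$$k=\lfloor C/128\rfloor,\qquad n=32k,\qquad \kappa=\lfloor(n/8)\log_2n\rfloor.$$
Let $P$ be the least power of two with $nP\ge8(G+C)$. Then $C/5\le n\le C/4$, $nP\le32G$ and $P\le n^3$. In particular, $k\log_2P\le\kappa$.

**1) The machine.** Its cache has two control lines, two *banks* of $n$ lines each, and the $q$ shelves. The remaining lines hold permanent padding files. The base files are those outside the shelves. One shelf line is designated the scratch line.

The machine has a register $v$ of $\lceil4\log_2C\rceil$ bits. Its initial value lies in $\{0,\dots,M-1\}$, and this is the only difference between the $M$ FSRs.

The first two requested files go into the control lines. Later requests for these two files spell fixed-length binary words, which encode the following instructions.

- NOP does nothing. Its word contains both letters, and it is used to request the control files during pinning.
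- CLEAR sets $v=0$.
- READ$(i,j)$ adds bit $j$ of the number of the line hit by the next request to bit $i$ of $v$, modulo 2.
- PUT$(i)$ writes the next requested file into line $i$.
- SHELVE$(j)$ writes it into line $j$ of shelf $v\bmod q$.
- KEEP$(i,w)$ writes it into line $i$ if $v=w$, and into the scratch line otherwise.

The last three instructions are used only before misses. Without an instruction, a hit on a non-control file changes nothing and a miss goes to the scratch line.

The state consists of $v$, the word read so far, and a start-up counter. Words have length $O(\log C)$, so there are $C^{O(1)}$ states. When $v$ holds the advice, PUT and SHELVE make the machine act as the advised player. The instructions issued do not depend on $v$.

**2) The requests.** The sequence starts by filling all base lines with fresh files. It then proceeds in *epochs*, each of which ends with a *selection*.

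A selection consists of $k$ pools, each made of $P$ blocks of 32 fresh files. The $j$th file of block $w$ in pool $i$ is requested under KEEP, with value $w$, into line $32(i-1)+j$ of a bank. Thus the machine keeps block number $v$ from each pool. The $n$ files kept are called *keys*. Successive selections use alternate banks.

Epoch 0 consists of a selection only. It has $M$ blocks per pool instead of $P$, and it uses the initial value of $v$, chosen uniformly. Each later epoch has four steps.

1. Label the latest keys $a_1,\dots,a_n$ in uniformly random order. Let the bit string $\sigma$ list their line numbers in this order.
2. Draw a uniform binary matrix $R$ with $2\kappa$ rows, and let $Z=R\sigma$ over $\mathbb F_2$.
3. Fill the shelves with fresh groups. Run $J=\lfloor\kappa/\log_2q\rfloor$ plays of the game, taking the advice from disjoint parts of the first half of $Z$. Pinnings request the latest keys in label order and the other base files in line order.
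4. Make a selection. Before each pool, set $v$ to the next $\log_2P$ bits of the second half of $Z$.

To place chosen bits of $Z$ in $v$, the sequence issues CLEAR. Then, for each nonzero entry in the corresponding rows of $R$, it issues the matching READ and requests the matching label. Written in terms of labels, these requests depend only on $R$.

Every request for a base file is a hit for the machine. Each epoch has length $C^{O(1)}$, as we will take $\ell=O(C)$.

Let $u$ be the online policy's lower bound for one play in Proposition 2, and let $u'$ be the advised player's upper bound. Define
$$\alpha=nP+Ju,\qquad\beta=nP+C+Ju'.$$
The machine's expected cost is at most $\beta$ in each later epoch. Its cost before epoch 1 is at most $C^6$.

**3) The policy does not catch up.** Call an epoch *good* if, at its end, the policy holds the names of at most $n/2$ new keys in its cache and slots together.

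The requests of epoch 0 are independent of $v$, so the policy holds at most $(G+C)/M$ keys in expectation. By Markov's inequality, epoch 0 fails to be good with probability at most
$$\phi=\frac{20G}{CM}.$$

**Proposition 3.** *Condition on any complete history that ends with a good epoch. In the next epoch the policy misses at least $\alpha-1$ times in expectation. That epoch is good with probability at least $1-e^{-C/600}$.*

*Proof.* Condition also on the labels given to the keys that the policy holds. Then $\sigma$ is uniform on a set of at least $(n/2)!$ strings.

Any two remaining labelings differ by a permutation of names that the policy does not hold. Such a permutation changes none of its equality tests. So the policy's run, written in terms of labels, depends on $\sigma$ only through the requests written in terms of labels. These requests are determined by $R$, the first half of $Z$, and fresh randomness. The second half of $Z$ determines which blocks become keys. Hence the policy's cost, and whether the epoch is good, are functions of $(R,Z)$ and independent randomness.

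The leftover hash lemma [22] states the following. If $\sigma$ is uniform on $D$ strings and $R$ is an independent uniform binary matrix with $r$ rows, then $(R,R\sigma)$ is within total variation $\frac12\sqrt{2^r/D}$ of uniform. Here
$$\frac{2^{2\kappa}}{(n/2)!}\le\Big(\frac{4e^2}{n}\Big)^{n/4}\le e^{-2C}.$$
We may therefore replace $Z$ by an independent uniform string. This changes probabilities by at most $e^{-C}$. It changes the expected cost by less than one, since the epoch has polynomial length.

After the replacement, each play has fresh uniform advice, so Proposition 2 applies. All $nP$ pool files are misses. The expected cost is thus at least $\alpha$.

The selected blocks are now uniform, mutually independent, and independent of the policy's run. Fix that run, and let $h_i\in[0,1]$ be the fraction of the selected block of pool $i$ that the policy holds at the end. Then
$$\sum_{i=1}^k\mathbb Eh_i\le\frac{G+C}{32P}\le\frac k8.$$
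By Hoeffding's inequality, $\mathbb P(\sum_ih_i>k/2)\le e^{-k/4}$. Finally, $e^{-k/4}+e^{-C}\le e^{-C/600}$. ∎

**4) The ratio.** Run $D_0=\lceil e^{C/1000}\rceil$ epochs after epoch 0. By Proposition 3, each of them follows a good epoch with probability at least $1-\phi-1/C$. Averaging (1) over our distribution gives
$$D_0(1-\phi-1/C)(\alpha-1)\le\rho(D_0\beta+C^6)+e^{C/2000}.$$
We may assume $\rho\le C$. Since $\beta\ge C$, it follows that
$$\rho\ge(1-\phi-1/C)\,\frac\alpha\beta-\frac2C. \tag{6}$$
For $M=C^4$ we have $\phi\le1/C$. Note also that $nP+C=O(G)$ and $\kappa C=\Theta(\xi G)$.

*Large $\xi$.* Suppose $\xi$ exceeds a sufficiently large constant. Use Game I, with $q$ the largest power of two not exceeding $\xi/\ln^2\xi$. Since $\xi\le C\ln C$, we have $2\le q\le C/4$. Then
$$Jm=\Omega\Big(\frac{\xi G}{q\ln q}\Big)=\Omega(G\ln\xi).$$
Therefore
$$\frac\alpha\beta\ge\frac{H_q-1}{1+O(1/\ln\xi)}\ge\ln\xi-2\ln\ln\xi-O(1). \tag{7}$$
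With (6), this proves both bounds of the theorem in this range.

*Bounded $\xi$.* Use Game II, with $\ell$ the least odd integer that is at least $1/\xi$. Then $\ell=O(C)$ and $Jm=\Theta(\xi G)=\Theta(C^2\ln C)$. Consequently
$$\beta=O(Jm\ell),\qquad\alpha-\beta=Jm\sqrt\ell/4-C\ge Jm\sqrt\ell/5.$$
So $\alpha/\beta\ge1+\Omega(\ell^{-1/2})=1+\Omega(\min\{1,\sqrt\xi\})$. Since $\sqrt\xi\ge C^{-1/2}$, this gain dominates the $O(1/C)$ losses in (6). This proves the first bound, and the second is trivial for bounded $\xi$. ∎

*Proof of (4).* For $G=\lfloor MC/40\rfloor$ we have $C\le G\le C^2$, $\phi\le1/2$ and $\xi\ge40C\ln C/M$. Combine (6) with (7). ∎

### F. LRU and FIFO are Finite-State Replacement Policies

FIFO needs $C$ states. Its state is a pointer to a line. A hit leaves the pointer unchanged, and a miss overwrites that line and advances the pointer cyclically.

LRU needs $C!$ states. Its state is an ordering of the lines. A miss overwrites the last line, and the line that was hit or overwritten moves to the front.

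Neither count depends on the library. Over a library of $N$ files, an FSR with $S$ states is a finite-state prefetcher in the sense of [1] with at most $S(N+1)^C$ states, obtained by adding the contents of the lines to the state.
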